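# Variational Inequalities That Are Monotone after a Small, Smooth, Unknown Change of Variables Have Quasi-Polynomial Deterministic Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give an extragradient-type method that combines searching directions recursively. It solves variational inequalities that satisfy Minty's condition only in unknown $C^3$ coordinates, provided that the coordinates have small curvature or the initial point is close enough to a Minty solution. For a bounded Lipschitz mapping in $R^n$, it reaches accuracy $\varepsilon$ in $(n\log(n/\varepsilon))^{O(\log\log(n/\varepsilon))}$ operations. For minimization and saddle-point problems that are convex or convex-concave in unknown $C^3$ coordinates, no smallness is needed, and the bounds on the coordinates enter polynomially. Conversely, when $(\log n)^2\le\log(1/\varepsilon)\le n^{O(1)}$, every deterministic method needs $n^{\Omega(\log\log(1/\varepsilon))}$ evaluations, even if the change of variables is arbitrarily close to the identity. In this range the two exponents agree up to a constant factor.

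**Keywords**—Variational inequality, Extragradient method, Hidden monotonicity, Hidden convexity, Oracle complexity.

## 1. INTRODUCTION

Given a closed convex set $C\subset R^n$ and a continuous mapping $F:C\to R^n$, the problem $\mathrm{VI}(F,C)$ asks for $x^*\in C$ with
$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in C.$$
Its solutions are the zeros of the projection residue $r(x)=x-P_C(x-F(x))$. We call $x\in C$ an *$\varepsilon$-solution* if $\|r(x)\|\le\varepsilon$.

The extragradient method of Korpelevich [1] and its successors [2–5] rely on Minty's condition
$$\langle F(x),x-x^*\rangle\ge0,\qquad\forall x\in C.\tag{1.1}$$
Wang, Xiu and Wang [6] obtained a new method of this kind by adding two known searching directions, and asked what else can be generated by combining good directions. Anagnostides, Farina, Sandholm and Zhang [7] later proved that Lipschitz problems satisfying (1.1) can be solved in time polynomial in $n$ and $\log(1/\varepsilon)$. Polynomial methods are now also known for fixed points of $\ell_p$-nonexpansive maps, for even $p$ [8] and, on the cube, for every fixed finite $p$ [9].

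Condition (1.1) depends on the coordinates, whereas the problem does not. If $u=c(x)$ is a change of variables with $c(C)$ convex, then $\mathrm{VI}(F,C)$ is equivalent to $\mathrm{VI}(G,c(C))$, where
$$F(x)=Dc(x)^\top G(c(x)).\tag{1.2}$$
The mapping $G$ may be monotone even though $F$ violates (1.1). This situation is studied as *hidden convexity* in optimization [10,11] and as *hidden monotonicity* in games [12,13]. The general complexity bounds known to us for these problems are polynomial in $1/\varepsilon$ or in a condition number of $G$. The method of [13] also uses $Dc$.

This paper determines what happens to polynomial solvability when $c$ is smooth and unknown. For fixed bounds on $F$, the results are as follows.

1. Suppose that $F$ is Lipschitz, $G$ satisfies Minty's condition, and the curvature of $c$ is below a threshold independent of $n$. Then an $\varepsilon$-solution can be found in $(n\log(n/\varepsilon))^{O(\log\log(n/\varepsilon))}$ operations. For larger curvature the same holds from an explicit neighborhood of a Minty solution (Theorem 3.2).
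2. For hidden convex minimization and hidden convex-concave saddle-point problems, this bound holds from every initial point and for every curvature, up to a factor polynomial in the bounds on $c$ (Theorem 3.3).
3. No deterministic polynomial method exists, however close $c$ is to the identity. For $(\log n)^2\le\log(1/\varepsilon)\le n^{O(1)}$, the number of evaluations needed in the small-curvature class is $n^{\Theta(\log\log(1/\varepsilon))}$ (Theorem 4.1 and Corollary 4.1).

The upper bounds come from an answer to the question of [6]. A suitable convex combination of polynomially many directions of small quality $m$ has quality of order $\sqrt m$, and this step can be iterated.

The weights are found by cutting planes in a space of affine maps. That device is used in [14,15], and a version with polynomial maps is used in [8]. The lower bound nests the resisting oracle of Nemirovski and Yudin [16] inside a chain of curved valleys, which resemble those of Nesterov's Chebyshev–Rosenbrock functions [17].

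Section 2 contains the assumptions, Section 3 the method, and Section 4 the lower bound.

## 2. PRELIMINARIES

Vectors carry the Euclidean norm, and derivatives carry the induced operator norms. We write $B(x,\rho)$ for a closed ball and $N_C(y)$ for the normal cone of $C$ at $y$. We put $\operatorname{unit}(v)=v/\|v\|$ for $v\ne0$, and $\operatorname{unit}(0)=0$. An *operation* is an evaluation of the problem data, a projection onto the feasible set, or a real arithmetic operation.

LEMMA 2.1. *If $y\in C$ and $w\in F(y)+N_C(y)$, then $\|r(y)\|\le\|w\|$.*

PROOF. We have $y=P_C(y+w-F(y))$, and $P_C$ is nonexpansive. ∎

The next lemma is the ellipsoid method with an accuracy certificate [18]. We recall its proof.

LEMMA 2.2. *Let $\Theta\subset B(0,\rho)\subset R^N$ be a compact convex set that contains a unit ball and has a polynomial separation procedure. Suppose that, for each $\theta\in\Theta$, a routine returns an affine function $\ell_\theta$ with $\ell_\theta(\theta)\le0$ and with oscillation at most $V$ on $\Theta$. Given $\gamma>0$, after $O(N^2\log(2\rho+\rho V/\gamma))$ calls and polynomially many further operations, one obtains a convex combination of the returned functions that is at most $\gamma$ on $\Theta$.*

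PROOF. Run the ellipsoid method. At a center outside $\Theta$, use a separating hyperplane. At a center $\theta_i\in\Theta$, keep the half-space $\{\ell_{\theta_i}\ge\ell_{\theta_i}(\theta_i)\}$. If $\ell_{\theta_i}$ is constant, it is already the required combination.

Put $t=\min\{1,\gamma/(2V)\}$, and stop when the volume is below $t^N\operatorname{vol}\Theta$. For each $\theta\in\Theta$, some point of $\theta+t(\Theta-\theta)$ has been discarded. Some $\ell_{\theta_i}$ is negative there, so $\ell_{\theta_i}(\theta)\le\gamma/2$. By the minimax theorem, some convex combination is at most $\gamma/2$ on $\Theta$. Convex programming finds weights with an additional error of at most $\gamma/2$. ∎

We replace the vector $x-x^*$ in (1.1) by an unknown *comparison map* $\psi$. Fix $x^0\in C$ and positive numbers $R,\kappa,H$ with $\kappa\ge1$ and $HR\ge1$. Put $\Omega=B(x^0,4R)$. The assumptions are the following.

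**(B₁)** The map $\psi:\Omega\to R^n$ is continuously differentiable, $\|\psi(x^0)\|\le R$, and for all $x,y\in\Omega$ and $v\in R^n$,
$$\langle D\psi(x)v,v\rangle\ge\|v\|^2,\qquad\|D\psi(x)\|\le\kappa,\qquad\|D\psi(x)-D\psi(y)\|\le H\|x-y\|.$$

**(B₂)** $\langle w,\psi(y)\rangle\ge0$ for all $y\in C\cap\Omega$ and $w\in F(y)+N_C(y)$.

The method uses $R,\kappa,H$ but never evaluates $\psi$. Condition (1.1) is the case $\psi(x)=x-x^*$.

An *$(a,K)$-chart for $C$* is a $C^3$ diffeomorphism $c$ of $R^n$ such that $c(C)$ is convex and, everywhere,
$$\|Dc\|\le a,\qquad\|(Dc)^{-1}\|\le a,\qquad\|D^2c\|\le K,\qquad\|D^3c\|\le K.$$
Necessarily $a\ge1$. For such a chart and $z\in C$, define
$$s=\min\Big\{1,\frac1{26a^3K}\Big\},\qquad\psi_z(x)=Dc(x)^{-1}\big(c(x)-c(z)\big).\tag{2.1}$$
We say that the chart has *small curvature* if $26a^3K\le1$, so that $s=1$.

LEMMA 2.3. *Let $c$ be an $(a,K)$-chart for $C$, and let $z\in C$.*

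*(1) $\langle v,\psi_z(y)\rangle\ge0$ for all $y\in C$ and $v\in N_C(y)$.*

*(2) If $f$ is differentiable and $f\circ c^{-1}$ is convex on $c(C)$, then $\langle\nabla f(y),\psi_z(y)\rangle\ge f(y)-f(z)$ for all $y\in C$.*

*(3) If $\|x^0-z\|\le s$, then $\psi=2\psi_z$ satisfies (B₁) with $R=3s$, $\kappa=3$ and $H=2/s$.*

PROOF. The curve $t\mapsto c^{-1}((1-t)c(y)+tc(z))$, $0\le t\le1$, lies in $C$ and has initial velocity $-\psi_z(y)$. This gives (1). Convexity of $f$ along the curve gives (2).

For (3), note that $\Omega\subset B(z,13s)$. Differentiating the identity $Dc\,\psi_z=c-c(z)$ gives
$$Dc\,D\psi_zh+D^2c[h,\psi_z]=Dc\,h.$$
Since $\|\psi_z(x)\|\le a^2\|x-z\|$, we obtain
$$\|D\psi_z-I\|\le13sa^3K\le\tfrac12\qquad\text{on }B(z,13s).$$
In particular, $\|\psi_z(x)\|\le\frac32\|x-z\|$ on this ball. A second differentiation gives
$$\|D^2\psi_z\|\le aK\big(1+2\|D\psi_z\|+\|\psi_z\|\big)\le24aK\le1/s.$$
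These estimates imply (B₁) for $2\psi_z$. ∎

## 3. ALGORITHMS AND CONVERGENCE

A vector $d$ is an *$m$-direction at $x$* if
$$\|d\|\le1\qquad\text{and}\qquad\langle d,\psi(x)\rangle\ge m.$$
The method starts from a routine $D_0$ that is meant to return $m_0$-directions, and builds better routines from it. Any $D_0$ whose outputs have norm at most one may be used.

**ALGORITHM RC (recursive combination).**

*Initial Step:* Given $x^0,R,\kappa,H$ and $m_0>0$, define
$$\rho_j=\min\Big\{\sqrt{m_j/H},\ \frac1{2H}\Big\},\qquad m_{j+1}=m_j+\frac{\rho_j}2.\tag{3.1}$$
Let $J$ be the first index with $m_J>R$. Put
$$\Theta=\{(b,A)\in R^n\times R^{n\times n}:\ \|b\|\le1,\ A+A^\top\succeq2I,\ \|A\|\le\kappa+2\}.$$
Compute $D_J(x^0)$.

*Recursive Step:* To compute $D_{j+1}(x)$, put $\nu_j=\max\{0,m_{j+1}-\rho_j\}$ and apply Lemma 2.2 with $\gamma_j=\min\{m_j,\rho_j\}/8$. At $\theta=(b,A)\in\Theta$, let
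$$h=-\min\{m_{j+1},\rho_j\}A^{-1}b,\qquad d=D_j(x+h),$$
and use the affine function
$$\ell_\theta(b',A')=\langle d,\,m_{j+1}b'+A'h\rangle-\nu_j.\tag{3.2}$$
If the directions obtained are $d_i$ and the resulting weights are $\lambda_i$, return
$$D_{j+1}(x)=\operatorname{unit}\Big(\sum_i\lambda_id_i\Big).$$

We first check that the recursive step is well defined. For $(b,A)\in\Theta$ we have $\|A^{-1}\|\le1$, so $\|h\|\le\rho_j$. Moreover, $m_{j+1}b+Ah=\nu_jb$, so $\ell_\theta(\theta)\le0$. In $R^{n+n^2}$, the set $\Theta$ contains the unit ball about $(0,2I)$ and lies in a ball of radius $O(\kappa\sqrt n)$. Thus Lemma 2.2 applies, whatever the quality of the directions supplied.

Next we show that each level improves the directions.

LEMMA 3.1. *Assume (B₁) and $B(x,\rho_j)\subset\Omega$. If every call to $D_j$ made by $D_{j+1}(x)$ returns an $m_j$-direction at its argument, then $D_{j+1}(x)$ is an $m_{j+1}$-direction at $x$.*

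PROOF. Let $h_i$ be the displacement at which $d_i$ was obtained, and put
$$\bar d=\sum_i\lambda_id_i,\qquad S=\sum_i\lambda_i\langle d_i,D\psi(x)h_i\rangle.$$
The pair $(\operatorname{unit}(\bar d),D\psi(x))$ belongs to $\Theta$. Evaluating the certificate there gives
$$m_{j+1}\|\bar d\|+S\le\nu_j+\gamma_j.\tag{3.3}$$
On the other hand, $\langle d_i,\psi(x+h_i)\rangle\ge m_j$. Taylor's formula therefore gives
$$\langle\bar d,\psi(x)\rangle+S\ge m_j-\tfrac12H\rho_j^2.\tag{3.4}$$

Let $\mu=m_j-\nu_j=\min\{m_j,\rho_j/2\}>0$. By (3.1), $\frac12H\rho_j^2\le\mu/2$. Also $\gamma_j\le\mu/4$. Subtracting (3.3) from (3.4), we find
$$\langle\bar d,\psi(x)\rangle\ge m_{j+1}\|\bar d\|+\mu/4.$$
Hence $\bar d\ne0$, and division by $\|\bar d\|$ proves the claim. ∎

Finally, we bound the depth of the recursion.

LEMMA 3.2. *Let $\Lambda=\log_2(4+n\kappa HR^2/m_0)$. Algorithm RC calls $D_0$ only at points of $B(x^0,3R)$. The total number of calls and further operations is at most*
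$$(n\Lambda)^{O(\log\Lambda+HR)}.\tag{3.5}$$
*If $\psi$ satisfies (B₁), then at least one call to $D_0$ fails to return an $m_0$-direction at its argument.*

PROOF. If $m_0>R$, there is one call, at $x^0$, where no $m_0$-direction exists. Suppose that $m_0\le R$.

Since $\rho_j\le R/2$, we have
$$\sum_{j<J}\rho_j=2(m_J-m_0)\le3R.$$
So all arguments, and all the balls needed in Lemma 3.1, lie in $B(x^0,3R)$. If every call to $D_0$ returned an $m_0$-direction, induction would make $D_J(x^0)$ an $m_J$-direction. This is impossible because $m_J>R\ge\|\psi(x^0)\|$.

To estimate $J$, put $t_j=Hm_j$. Then
$$t_{j+1}=t_j+\tfrac12\min\{\sqrt{t_j},\tfrac12\}.$$
While $t_j<1/8$, we have $4t_{j+1}\ge\sqrt{4t_j}$. Thus $\log_2(1/(4t_j))$, which starts below $\Lambda$, is at least halved at each step. Once $t_j\ge1/8$, it increases by at least $1/6$ per step. Consequently,
$$J\le\log_2\Lambda+6HR+2.$$

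The oscillation of (3.2) on $\Theta$ is at most $2(m_{j+1}+(\kappa+2)\rho_j)$. For $j<J$, we have $\rho_j/m_j\le R/m_0$ and $m_j/\rho_j\le2HR$. By Lemma 2.2, each recursive step makes $O(n^4\Lambda)$ calls and $(n\Lambda)^{O(1)}$ further operations. This proves (3.5). ∎

To solve $\mathrm{VI}(F,C)$, we take for $D_0$ the extragradient direction of [4,5], extended to points outside $C$. Let $M>0$ bound $\|F\|$ on $C\cap\Omega$. Let $\delta\in(0,R]$ satisfy
$$\|F(x)-F(y)\|\le\frac{\varepsilon}{4\kappa}\qquad\text{whenever }x,y\in C\cap\Omega,\ \|x-y\|\le\delta.$$
Such a $\delta$ exists by continuity. Put $\alpha=\delta/M$ and $m_0=\alpha\varepsilon/3$.

**ALGORITHM RCE (recursive combination of extragradient directions).**

Run Algorithm RC with the following routine $D_0(x)$. Compute
$$\bar x=P_C(x),\qquad y=P_C(x-\alpha F(\bar x)),\qquad w=\frac{x-y}\alpha+F(y)-F(\bar x).$$
If $\|w\|\le\varepsilon$, stop the whole computation and output $y$. Otherwise, return $\operatorname{unit}(w)$.

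THEOREM 3.1. *Let $F$ be continuous, and assume (B₁) and (B₂). Then Algorithm RCE outputs an $\varepsilon$-solution. Its number of operations is bounded by (3.5), with $m_0=\delta\varepsilon/(3M)$.*

PROOF. At every call, $\bar x\in B(x^0,3R)$ and $\|y-\bar x\|\le\alpha M=\delta$. Hence $y\in C\cap\Omega$. Also $w\in F(y)+N_C(y)$, so any output is an $\varepsilon$-solution by Lemma 2.1.

Suppose that $\|w\|>\varepsilon$, and put $v=(x-y)/\alpha$. Then $\|w-v\|\le\|w\|/(4\kappa)$, and so $\|v\|\ge\frac34\|w\|$. By (B₂) and (B₁),
$$\begin{aligned}\langle w,\psi(x)\rangle&\ge\langle w,\psi(x)-\psi(y)\rangle\\&\ge\alpha\|v\|\big(\|v\|-\kappa\|w-v\|\big)\ge\tfrac38\alpha\|w\|^2.\end{aligned}$$
Thus every call that does not stop returns an $m_0$-direction. By Lemma 3.2, some call stops. ∎

THEOREM 3.2. *Let $\operatorname{diam}C\le1$, and let $F$ be $L$-Lipschitz with $\|F\|\le M$ on $C$. Suppose that, for some unknown $(a,K)$-chart $c$ and some $x^*\in C$, the mapping $G$ in (1.2) satisfies*
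$$\langle G(u),u-c(x^*)\rangle\ge0,\qquad\forall u\in c(C).\tag{3.6}$$
*Let $x^0\in C$ satisfy $\|x^0-x^*\|\le s$. For a chart of small curvature, every $x^0\in C$ does so. Then Algorithm RCE, with the parameters of Lemma 2.3(3), finds an $\varepsilon$-solution in*
$$(n\Lambda)^{O(\log\Lambda)}\quad\text{operations},\qquad\Lambda=\log_2\big(4+n(L+M)/\varepsilon\big).$$

PROOF. Take $\psi=2\psi_{x^*}$. Lemma 2.3(3) gives (B₁), with $HR=6$. For $y\in C$,
$$\langle F(y),\psi_{x^*}(y)\rangle=\langle G(c(y)),c(y)-c(x^*)\rangle\ge0.$$
Together with Lemma 2.3(1), this gives (B₂). Apply Theorem 3.1 with $\delta=\min\{R,\varepsilon/(12L)\}$. ∎

Condition (3.6) holds at every solution $x^*$ when $G$ is monotone or pseudomonotone.

When function values are available, they allow us to restart from a better point. This removes the restriction on the curvature.

THEOREM 3.3. *Let $X\subset R^{n_1}$ and $Y\subset R^{n_2}$ be compact convex sets of diameter at most one, with unknown $(a,K)$-charts $c_1$ and $c_2$. Put $n=n_1+n_2$. Let $f$ be continuously differentiable, with $\|\nabla f\|\le M$ on $X\times Y$. Suppose that $f(c_1^{-1}(u),c_2^{-1}(v))$ is convex in $u\in c_1(X)$ and concave in $v\in c_2(Y)$. For $0<\varepsilon\le M$, put*
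$$Q=a^2\max\{1,26a^3K\},\qquad\Lambda=\log_2(4+nQM/\varepsilon).$$
*From any feasible initial point, using values and gradients of $f$, one can find $(\hat x,\hat y)\in X\times Y$ with*
$$\max_{y\in Y}f(\hat x,y)-\min_{x\in X}f(x,\hat y)\le\varepsilon\tag{3.7}$$
*in $Q^2(n\Lambda)^{O(\log\Lambda)}$ operations. For minimization, where $Y$ is a point, $Q(n\Lambda)^{O(\log\Lambda)}$ operations suffice.*

PROOF. Put $\Phi(x)=\max_{y\in Y}f(x,y)$, and let $x^*$ minimize $\Phi$ on $X$. The function $\Phi\circ c_1^{-1}$ is convex on $c_1(X)$. Let $\tau=\varepsilon/(4Q)$. Assume for the moment that, for each $\bar x\in X$, we can find $y(\bar x)\in Y$ with
$$\widetilde\Phi(\bar x):=f(\bar x,y(\bar x))\ge\Phi(\bar x)-\tau.\tag{3.8}$$

Given $x^k\in X$, run Algorithm RC from $x^k$, with $R=3s$, $\kappa=3$, $H=2/s$ and $m_0=\tau^2/(30M^2)$. Use the routine
$$D_0(x)=\operatorname{unit}(x-\bar x+t\xi),$$
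where
$$\bar x=P_X(x),\qquad\xi=\nabla_xf(\bar x,y(\bar x)),\qquad t=\frac\tau{3M^2}.$$
Among the points $\bar x$ that occur, let $x^{k+1}$ have the least value of $\widetilde\Phi$.

For the analysis, define
$$z=c_1^{-1}\big((1-Q^{-1})c_1(x^k)+Q^{-1}c_1(x^*)\big)\in X.$$
Then $\|z-x^k\|\le a^2/Q=s$, so $\psi=2\psi_z$ satisfies (B₁) about $x^k$.

Consider a call with $\widetilde\Phi(\bar x)\ge\Phi(z)+\tau$, and write $\rho=\|x-\bar x\|\le3R\le9$. Lemma 2.3(2), applied to $f(\cdot,y(\bar x))$, gives $\langle\xi,\psi(\bar x)\rangle\ge2\tau$. By Lemma 2.3(1) and (B₁),
$$\langle x-\bar x+t\xi,\psi(x)\rangle\ge\rho^2+t(2\tau-3M\rho)\ge2t\tau-\tfrac94t^2M^2\ge t\tau.$$
Since $\|x-\bar x+t\xi\|\le10$, this call returns an $m_0$-direction.

By Lemma 3.2, some call must therefore have $\widetilde\Phi(\bar x)<\Phi(z)+\tau$. It follows that
$$\Phi(x^{k+1})-\Phi(x^*)\le\Phi(z)+2\tau-\Phi(x^*)\le(1-Q^{-1})\big(\Phi(x^k)-\Phi(x^*)\big)+2\tau.$$
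The initial error is at most $M$. After $\lceil Q\ln(2M/\varepsilon)\rceil$ stages, the error is at most $\varepsilon/2+2Q\tau=\varepsilon$.

If $Y$ is a point, (3.8) is trivial, and the minimization statement follows. In general, obtain (3.8) by applying that statement to $-f(\bar x,\cdot)$ with accuracy $\tau$. This multiplies the cost by $Q(n\Lambda)^{O(\log\Lambda)}$.

Now minimize $\Phi$ to accuracy $\varepsilon/2$, and in the same way maximize $\min_xf(x,\cdot)$ to accuracy $\varepsilon/2$. The two optimal values agree, by the minimax theorem in the coordinates $(u,v)$. This proves (3.7). ∎

If $\nabla f$ is $L$-Lipschitz with $L\ge1$, then (3.7) also bounds the residue $r=(r_x,r_y)$ of $F=(\nabla_xf,-\nabla_yf)$ on $X\times Y$. Indeed, the separate feasible steps $-r_x/L$ and $-r_y/L$ improve the two objectives by at least $\|r_x\|^2/(2L)$ and $\|r_y\|^2/(2L)$. Hence $\|r(\hat x,\hat y)\|^2\le2L\varepsilon$.

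## 4. A MATCHING LOWER BOUND

We now show that the growth of the exponent cannot be avoided. Throughout this section, $C=B(0,1/2)$. An evaluation at $x\in C$ returns $f(x)$ and $F(x)=\nabla f(x)$. The proof also covers any oracle that depends only on the germ of $f$ at $x$.

THEOREM 4.1. *Fix an integer $k\ge3$ and $0<\eta\le1/100$. There is a constant $\Gamma=\Gamma(k,\eta)$ with the following property. Let $q$ be an integer with $1\le q\le n/2$, and suppose that*
$$\log(1/\varepsilon)\ge\Gamma(2k)^q\log n.\tag{4.1}$$
*There is a convex function $\bar g$ such that, for every deterministic method using at most $\lfloor n/q\rfloor^q-2$ evaluations, some $C^\infty$ diffeomorphism $c$ satisfies the following.*

*(1) The map $c-\mathrm{id}$ and its derivatives up to order $k$ have norm at most $\eta$, and $c$ is a chart of small curvature for $C$.*

*(2) For $f=\bar g\circ c$, the mapping $F=\nabla f$ is $2$-Lipschitz and $\|F\|\le1$.*

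*(3) The output $x\in C$ of the method satisfies $f(x)-\min_Cf>\varepsilon$ and $\|r(x)\|>\varepsilon$.*

*The method may know $\bar g$.*

PROOF. Put $p=\lfloor n/q\rfloor\ge2$ and $T=p^q$. Count the output as one more query, so that there are fewer than $T$ queries.

Split the first $pq$ coordinates into blocks $x_1,\dots,x_q\in R^p$, which we call *levels*. Write $x_{<j}=(x_1,\dots,x_{j-1})$ and $x_{\le j}=(x_1,\dots,x_j)$. The chart will have the form
$$c(x)_{j,i}=x_{j,i}-\varphi_{j,i}(x_{<j}),$$
and it will leave any remaining coordinates unchanged. For $j=1$, the argument $x_{<1}$ ranges over the one-point space $R^0$, so $\varphi_{1,i}$ is a constant.

*Step 1. Parameters.* Fix a smooth function $\chi:R\to[0,1]$ that equals one on $(-\infty,1/4]$ and zero on $[1,\infty)$. The derivatives of $y\mapsto\chi(\|y\|^2)$ up to order $k$ are bounded by a constant $\beta\ge1$ independent of the dimension. Define
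$$\Delta_1=1,\qquad e_j=\frac{\eta\Delta_j^k}{n\beta},\qquad\Delta_{j+1}=\frac{e_j}{16T^2},\qquad e_{j,t}=e_j\Big(1-\frac t{2T}\Big),$$
$$\omega_q=1,\qquad\omega_{j-1}=\frac{\omega_je_j}4\quad(1\le j\le q),\qquad\sigma=\frac{\omega_0}{2T}.$$
Let
$$g(u)=\max_{j,i}\,\omega_j|u_{j,i}|,\qquad g_\sigma(u)=\min_v\Big\{g(v)+\frac{\|u-v\|^2}{2\sigma}\Big\},\qquad\bar g=\sigma g_\sigma.$$
The function $g$ is convex and $1$-Lipschitz. Hence its Moreau envelope $g_\sigma$ is convex, with a $1/\sigma$-Lipschitz gradient of norm at most one. The minimum defining $g_\sigma(u)$ is attained in $B(u,\sigma)$. Moreover, $g_\sigma\ge g-\sigma/2$ and $\min g_\sigma=g_\sigma(0)=0$.

The parameters satisfy
$$\log\frac1{e_{j+1}}=k\log\frac1{e_j}+k\log(16T^2)+\log\frac{n\beta}\eta.$$
Since $\log T\le q\log n$, we get $\log(1/\omega_0)=O(k^qq\log n)$, with a constant depending on $k$ and $\eta$. Thus, for $\Gamma$ large enough, (4.1) implies
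$$5\varepsilon<\sigma\omega_0.\tag{4.2}$$

*Step 2. The adversary.* For each pair $(j,i)$, maintain the function $\varphi_{j,i}$, initially zero, and a finite set $S_{j,i}$ of marked arguments, initially empty.

At query number $t$, made at $x$, examine the levels in the order $j=q,q-1,\dots,1$. At level $j$, call the index $i$ *old* if
$$\operatorname{dist}(x_{<j},S_{j,i})\le2\Delta_j,$$
and *fresh* otherwise. For each old $i$, add $x_{<j}$ to $S_{j,i}$. If all indices are old, pass to the next level.

Otherwise, the query *stops at level $j$*. Choose a fresh index $i$ that maximizes $|x_{j,i}|$, and put $\mu=|x_{j,i}|$. If some old index $i'$ satisfies
$$|x_{j,i'}-\varphi_{j,i'}(x_{<j})|\ge\mu+e_{j,t},\tag{4.3}$$
make no further change. If none does, add $x_{<j}$ to $S_{j,i}$, and add to $\varphi_{j,i}$ the *bump*
$$y\longmapsto-\operatorname{sgn}(x_{j,i})\,e_{j,t}\,\chi\big(\|y-x_{<j}\|^2/\Delta_j^2\big),$$
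where $\operatorname{sgn}(0)=1$. We call $x_{<j}$ the center of this bump.

A pair $(j,i)$ is *settled* at the query if $x_{<j}$ was marked for it during that query. The adversary answers using its current chart. Step 4 shows that these answers are also correct for the final chart.

*Step 3. Every query stops at some level.* We first claim that two queries $x,x'$ which both create a bump at level $j$ satisfy
$$\|x_{\le j}-x'_{\le j}\|>\zeta_j:=\frac{e_j}{4T}.\tag{4.4}$$
Suppose not. Let their times be $t<t'$, and let the first query create a bump for the index $i$.

Since $\zeta_j\le\Delta_j/2$, every index of level $j$ settled at time $t$ is old at time $t'$. So the largest fresh coordinate at time $t'$ has absolute value $\mu'\le\mu+\zeta_j$. The bump created at time $t$ is constant on $B(x_{<j},\Delta_j/2)$, and no other bump for $(j,i)$ meets this ball. Therefore
$$|x'_{j,i}-\varphi_{j,i}(x'_{<j})|\ge\mu+e_{j,t}-\zeta_j\ge\mu'+e_{j,t}-2\zeta_j\ge\mu'+e_{j,t'}.$$
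Thus (4.3) holds at time $t'$, and no bump is created. This contradiction proves (4.4).

Let $N_j$ be the number of bumps at level $j$. A query $x$ that creates one, with $j<q$, has found all $p$ indices of level $j+1$ old. Each marked argument at level $j+1$ is joined to a bump center of the same index by fewer than $T$ steps, each of length at most $2\Delta_{j+1}$. So each of the $p$ indices has a bump center within distance
$$2T\Delta_{j+1}=\zeta_j/2$$
of $x_{\le j}$. By (4.4), different bump-creating queries at level $j$ account for different bumps at level $j+1$. Hence
$$N_{j+1}\ge pN_j.$$

If a query passed all levels, then at the first such query we would have $N_1=p$, and so $N_q\ge p^q=T$. But each query creates at most one bump, and there are fewer than $T$ queries. Thus every query stops.

*Step 4. Consistency of the answers.* Let $c$ be the final chart. Suppose that query $t$, made at $x$, stops at level $j$, and put $u=c(x)$.

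For any settled pair $(j',i)$, every later bump has its center more than $2\Delta_{j'}$ from $x_{<j'}$. The corresponding coordinate of the chart therefore never changes again near $x$.

Let $\hat g$ be the maximum of those terms of $g$ that belong to settled pairs. Whether or not a bump was created,
$$\hat g(u)\ge\omega_j(\mu+e_{j,t})\ge\omega_je_j/2\ge2\omega_0.\tag{4.5}$$
Bumps for the same pair have disjoint supports, so $|\varphi_{j',i}|\le e_{j'}$ everywhere. The unsettled terms are of two kinds.

- At level $j$, only a later bump can affect an unsettled coordinate at $x$. Its term is therefore at most $\omega_j(\mu+e_{j,t+1})$.
- At a level $j'<j$, we have $|u_{j',i}|\le1$. The term is therefore at most $\omega_{j-1}=\omega_je_j/4$.

In both cases, the term is below $\hat g(u)$ by at least $\omega_je_j/(2T)\ge4\sigma$. All terms are $1$-Lipschitz, so $g=\hat g$ on $B(u,2\sigma)$. Their Moreau envelopes then agree on $B(u,\sigma)$.

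The envelope of $\hat g$ depends only on the settled coordinates. The same estimates hold for the chart used at time $t$. Hence that chart and the final chart give the same germ of $f$ at $x$, and all answers are consistent. By (4.5), every query satisfies
$$f(x)\ge\sigma(2\omega_0-\sigma/2)\ge\sigma\omega_0.\tag{4.6}$$

*Step 5. Verification of (1)–(3).* By disjointness of the supports and the choice of $e_j$, each $\varphi_{j,i}$ and its derivatives up to order $k$ are bounded by $\eta/n$. So $c-\mathrm{id}$ has the stated bounds. In particular, $c$ is a diffeomorphism with constants $a=1.02$ and $K=\eta$, and $26a^3K\le1$.

Convexity of $c(C)$ is an instance of Polyak's principle [19], and we check it directly. The preimage $x(t)$ of a segment with endpoints in $c(C)$ satisfies $\|x(t)\|\le\frac12+a^2\le2$ and $\|x''\|\le a\eta\|x'\|^2$. Therefore
$$\tfrac12(\|x\|^2)''=\|x'\|^2+\langle x,x''\rangle\ge0,$$
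and $x(t)$ stays in $C$. This proves (1).

Next, $F=\sigma Dc^\top(\nabla g_\sigma\circ c)$ has norm at most $\sigma a\le1$ and Lipschitz constant at most $a^2+\sigma\eta\le2$. This proves (2).

Finally, $x^*=c^{-1}(0)$ has norm at most $\eta$, so $\min_Cf=0$. For $x\in C$, put $y=x-r(x)$ and $w=r(x)+F(y)-F(x)$. Then $w\in F(y)+N_C(y)$ and $\|w\|\le3\|r(x)\|$. By Lemma 2.3(1) and (2),
$$f(x)\le f(y)+\|r(x)\|\le\langle w,\psi_{x^*}(y)\rangle+\|r(x)\|\le(3a^2+1)\|r(x)\|\le5\|r(x)\|.$$
Together with (4.2) and (4.6), this proves (3). ∎

COROLLARY 4.1. *Consider the problems $\mathrm{VI}(F,B(0,1/2))$ in which $F$ is $2$-Lipschitz, $\|F\|\le1$, and the mapping $G$ in (1.2) is monotone for some unknown chart of small curvature. Fix $b>0$. For all large $n$ and*
$$(\log n)^2\le\log(1/\varepsilon)\le n^b,$$
*the optimal worst-case number of evaluations with which a deterministic method finds an $\varepsilon$-solution is*
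$$n^{\Theta(\log\log(1/\varepsilon))}.$$
*The same holds if $G$ is only required to satisfy (3.6), and also if $G$ is required to be the gradient of a convex function.*

PROOF. Theorem 3.2 gives the upper bound for all three classes. For the lower bound, apply Theorem 4.1 with $k=3$, $\eta=1/100$ and the largest integer $q$ allowed by (4.1). In the stated range,
$$q=\Theta(\log\log(1/\varepsilon))=O(\log n),$$
so $\lfloor n/q\rfloor\ge\sqrt n$ for large $n$. The instances constructed have $G=\nabla\bar g$, and so they belong to all three classes. ∎

Two questions are left open here. We do not know whether Theorem 3.2 holds from an arbitrary initial point when the curvature is large. We have also proved the lower bound only for deterministic methods.
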